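# ON THE LARGEST NUMBER OF ASSIGNMENTS OBTAINABLE BY LOCAL REDUCTION OF A RANDOM COST MATRIX

Claude

*Autonomous unpublished manuscript*

Start procedures for the $n\times n$ assignment problem are studied in which rows and columns exchange information along the small entries of the matrix during $r$ sweeps. The costs are i.i.d., with a distribution from a class containing the uniform, exponential and normal ones, and $n$ tends to infinity for fixed $r$. The smallest expected fraction of rows that such a procedure can leave unassigned is shown to be of order $r^{-2}$, up to logarithmic factors. For uniform and exponential costs the best lower bound obtainable in this way misses the optimal value by an amount of order $r^{-3}$, again up to logarithmic factors.

linear assignment problem • start procedure • local algorithm • duality • Poisson weighted infinite tree

## Introduction

Many codes for the linear assignment problem first subtract a number $y_v$ from every *line* (row or column) $v$ of the cost matrix, keeping all entries nonnegative, and place assignments on the zeros. Each row left over then costs one augmentation.

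Nawijn and Dorhout [9] analysed one row reduction followed by one column reduction. For exponential costs, for instance, their formula gives about $0.8073n$ assignments. For uniform costs the same reduction proves the asymptotic lower bound $1+1/e$ on the expected optimal cost [8]. More elaborate reductions give $1.441$ [5] and $1.51$ [10], whereas the true limit is $\pi^2/6$ [1]. Each of these results concerns one particular procedure. Here we ask what the *best* procedure can achieve in a given number of sweeps.

Two assumptions are made:

1. The costs $c_{ij}$ are i.i.d. with a density $\varphi$.
2. For suitable $\alpha_n$ and $\beta_n>0$ the function $n\beta_n\varphi(\alpha_n+\beta_nx)$ converges to $\lambda(x)$ in $L^1(-\infty,K]$ for every $K$. Here either $\lambda(x)=dx^{d-1}I(x>0)$ with $d\ge1$, or $\lambda(x)=e^x$.

The uniform and exponential distributions have $d=1$, and the normal distribution has $\lambda(x)=e^x$. From now on $c_{ij}$ denotes the normalized cost $(c_{ij}-\alpha_n)/\beta_n$.

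For a cutoff $K>0$ let $G_K$ be the bipartite graph on the lines whose edges are the entries $c_{ij}\le K$. Every line and every entry carries an independent random seed. A *reduction of depth $r$* is a measurable rule, not depending on $n$, which computes $y_v\le K/2$ from the ball of radius $r$ around $v$ in $G_K$, with its costs, seeds and row/column types. It must satisfy $y_i+y_j\le c_{ij}$ for all $i,j$ with probability one.

The cutoff may be arbitrarily large. If in each of $r$ sweeps every line updates its state, in any manner, from the states of its neighbours in $G_K$, the result has depth $r$. The reduction of [9], with its minima capped at $K/2$, has depth 2.

Let $V$ be the maximum number of assignments on the zeros of the reduced matrix, and let $D=n^{-1}\sum_vy_v$. For costs uniform on $[0,1]$ or exponential with mean one we take $\alpha_n=0$ and $\beta_n=1/n$, so that $D$ is the lower bound in the original units. We shall prove that, as $n\to\infty$, the best reductions of depth $r$ have

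$$1-EV/n=r^{-2+o(1)},\qquad\text{and, for these two distributions,}\qquad \pi^2/6-ED=r^{-3+o(1)}.$$

The closest earlier result is due to Salez and Shah [12]. They showed that a bounded number of belief propagation steps finds all but a small fraction of the optimal assignment. Their theorem gives no rate and no feasible dual solution. We use the limit tree of Aldous [1]. Lemma 3 is a quantitative form of the bivariate uniqueness of Bandyopadhyay [3], and our counting of nearly tight paths is akin to Wästlund's counting of reasonable moves [13]. An exponent 3 was predicted by Aldous and Percus [2] for a related quantity, the excess cost of near-optimal assignments.

The rates are attained by the following procedure. Its parameters $R,\eta,B,\ell$ and $K\ge 2B+4\eta$ are chosen in Section 3.

**Phase I (estimation).** Each line $w$ keeps a message $X_{wv}$ for each crossing line $v$, and $c_{vw}-X_{wv}$ is called the *offer* of $w$ to $v$. Start with independent copies of the variable $X$ of Section 1, and perform $R$ times the simultaneous update

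$$X_{wv}=\min_{u\ne v}\,(c_{uw}-X_{uw}).\tag{1}$$

Messages and offers are capped at $K/2$, so that entries above $K$ play no part. Let $y^R_v$ be the mean of the two smallest offers to $v$, and put $\hat y_v=\min(y^R_v,B)$.

**Phase II (cutting).** Let $G$ consist of the entries with $c_{vw}<\hat y_v+\hat y_w+4\eta$. Give the entries independent uniform ranks. On every path of $2\ell+1$ edges in $G$ mark the edge of least rank. Cut all marked edges, and call the remaining graph $G'$. Put

$$b_v=\hat y_v+\min\Big\{2\eta,\ \min_{vw\text{ cut}}\tfrac12(c_{vw}-\hat y_v-\hat y_w)\Big\}.$$

**Phase III (exact reduction of the pieces).** On each component of $G'$ maximize $\sum y_v$, subject to $y_v\le b_v$ and to $y_v+y_w\le c_{vw}$ on the edges of $G'$. By duality and total unimodularity there is a matching $M$ on the resulting zeros such that $y_v=b_v$ for every unmatched $v$. Ties are broken by the seeds.

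Every entry outside $G'$ satisfies $b_v+b_w\le c_{vw}$, so $y$ is feasible. The components have diameter at most $2\ell$, so the depth is at most $R+4\ell+3$.

Section 1 describes the limit $n\to\infty$. In Section 2 we bound the yield of every reduction of depth $r$, and in Section 3 we analyse the procedure and arrive at the theorem.

## 1. The limit tree ($n\to\infty$)

Throughout, $C$ denotes positive constants depending only on $\lambda$.

Let $T$ be the tree with root $o$ in which, independently for each vertex, the costs of the edges to its children form a Poisson process with intensity $\lambda$. The root is a row or a column with probability $1/2$, types alternate along edges, and vertices and edges carry seeds.

**Observation 1.** By Assumption 2 the entries below $K$ in a line converge in total variation to a Poisson process. Short cycles near a given line have vanishing probability. Hence a ball of fixed radius around a random line in $G_K$ converges in total variation to the corresponding ball around $o$. In particular, a reduction of depth $r$ defines numbers $y_v$ on $T$ with $y_v+y_w\le c_{vw}$ on all edges. For edges above $K$ this follows from $y_v\le K/2$.

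Put $\Lambda(x)=\int_{-\infty}^x\lambda$. There is a real random variable $X$ with

$$P(X>x)=e^{-H(x)},\qquad H(x)=E\Lambda(x+X).\tag{2}$$

For $d=1$ one has $H(x)=\log(1+e^x)$ [1]. For $d>1$ existence was proved by Salez [11]. For $\lambda(x)=e^x$ one checks that $H(x)=e^x$ is a solution.

The function $h(x)=H'(x)=E\lambda(x+X)$ is positive and nondecreasing, and $X$ has density $f=he^{-H}$. Since $\lambda(x+1)\le C(1+\Lambda(x))$,

$$h(x+1)\le C(1+H(x)),\qquad\text{and}\quad h\le1\ \text{ if } d=1.\tag{3}$$

As $H(X)$ is exponentially distributed, $h(X+1)$ has all moments. Put $\kappa=Eh(X)$.

As in [1], equation (2) and Kolmogorov's extension theorem provide *stationary* messages $X_{wv}$ on $T$, independent of the seeds, which satisfy (1) everywhere. Given the first $k$ generations, the messages from generation $k$ to its parents are independent copies of $X$.

Write $a_{wv}=c_{vw}-X_{wv}$, and let $m_1(v)<m_2(v)$ be the two smallest offers to $v$. The offers to $o$ form a Poisson process with intensity $h$. By (2) and the convexity of $H$, both tails of $X$, $m_1(o)$ and $m_2(o)$ decrease at least exponentially.

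**Observation 2.** By the Mecke formula for Poisson processes, an expected sum over all paths $o=v_0,\dots,v_k$ can be computed as follows. Take independent copies $T_0,\dots,T_k$ of $T$, of alternating types, with their upward messages. Join their roots by edges of costs $c_0,\dots,c_{k-1}$, compute the other messages from (1), and integrate against $\prod\lambda(c_j)\,dc_j$.

This description is symmetric under reversal of the path. It therefore yields the *mass transport* identity $E\sum_w\Phi(o,w)=E\sum_w\Phi(w,o)$ for nonnegative functions of the marked tree with two distinguished vertices. We denote by $A_j$ the smallest offer to $v_j$ from within $T_j$. It is distributed as $X$.

The best offer to $v$ comes from $w$ if and only if $c_{vw}<X_{vw}+X_{wv}$. This condition is symmetric, so the best offers define a perfect matching $M^*$. Put

$$y^*_v=\tfrac12\big(m_1(v)+m_2(v)\big).$$

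The message $X_{vw}$ equals $m_2(v)$ if $vw\in M^*$, and $m_1(v)$ otherwise. Substituting this in $2c_{vw}=(a_{wv}+X_{vw})+(a_{vw}+X_{wv})$ gives

$$c_{vw}-y_v^*-y_w^*=\tfrac12\big(a_{wv}-m_2(v)\big)^++\tfrac12\big(a_{vw}-m_2(w)\big)^+.\tag{4}$$

Thus $y^*$ is feasible, with equality on $M^*$. For $d=1$ the expected cost $2Ey_o^*$ of the $M^*$-edge at $o$ is $\pi^2/6$ [1].

**Lemma 1.** *For $s\ge0$ let $\mathcal A_s$ be the operator on $L^2(\mathbb R)$ with kernel $e^{-H(z+s)/2}\lambda(z+w)e^{-H(w+s)/2}$. There is $\gamma>0$ such that $\|\mathcal A_s\|\le e^{-\gamma s}$ for all $s\ge 0$.*

**Proof.** The function

$$q(z,w)=\lambda(z+w)f(w)/h(z)\tag{5}$$

is a probability density in $w$. It is stochastically larger than $f$, because $\lambda$ is nondecreasing. The function $e_s(w)=e^{H(w)-H(w+s)}$ is nonincreasing. For $g(z)=h(z)e^{-H(z+s)/2}$ we therefore have

$$\mathcal A_sg(z)=g(z)\int q(z,w)e_s(w)\,dw\le\rho(s)g(z),\qquad\rho(s)=Ee_s(X).$$

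By Schur's test $\|\mathcal A_s\|\le\rho(s)$. Finally,

$$\rho(s)\le1-P(X>0)(1-e^{-h(0)s}),\qquad \rho(s)\le P(X\le-s/2)+e^{-h(0)s/2}.$$

The first inequality settles bounded $s$, and the second large $s$. $\square$

An interior vertex of a path is *regular* if its two smallest offers come from its two neighbours on the path. A path is regular if all its interior vertices are.

**Lemma 2.** *On a regular path $o=v_0,\dots,v_{k+1}$ put $z_j=y^*_{v_j}$ for $1\le j\le k$. The offers to $v_j$ from $v_{j-1}$ and from $v_{j+1}$ have the form*

$$\xi_j=z_j-(-1)^js,\qquad\zeta_j=z_j+(-1)^js,$$

*and $c_j=z_j+z_{j+1}$ for $1\le j<k$. The intensity of such paths is*

$$2h(\xi_1)h(\zeta_k)\prod_{j=1}^{k-1}\lambda(z_j+z_{j+1})\prod_{j=1}^kI(A_j>z_j+|s|)\;dz\,ds\prod_{j=1}^kP(dT_j).\tag{6}$$

*For $k\ge2$ their expected number is at most $C/k$.*

**Proof.** Define numbers $\xi_j,\zeta_j$ by

$$\xi_1=c_0-A_0,\qquad\zeta_k=c_k-A_{k+1},\qquad\xi_j+\xi_{j+1}=c_j=\zeta_j+\zeta_{j+1}\quad(1\le j<k).$$

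By (1) the path is regular if and only if $\max(\xi_j,\zeta_j)<A_j$ for all $j$, and these numbers are then the offers. The differences $\xi_j-\zeta_j$ alternate in sign, which gives the stated form.

Integrating out $T_0$ and $T_{k+1}$ gives $\xi_1$ and $\zeta_k$ the intensity $h$. The map $(z,s)\mapsto(\xi_1,c_1,\dots,c_{k-1},\zeta_k)$ has Jacobian 2. This proves (6).

Put $g_s(z)=h(z+s)e^{-H(z+s)/2}$, so that $\|g_s\|^2=\kappa$. As $h$ is nondecreasing, the total mass of (6) is at most

$$4\int_0^\infty\langle g_s,\mathcal A_s^{k-1}g_s\rangle\,ds\le\frac{4\kappa}{\gamma(k-1)}.\qquad\square$$

**Lemma 3.** *Run Phase I on $T$ with $K=\infty$. There is a constant $C_0\geq 1$ such that, for $\eta=C_0R^{-1}\log R$ and all large $R$,*

$$P(|y_o^R-y^*_o|>\eta)\le R^{-20}.$$

**Proof.** Let $X$ be the stationary message from a child to its parent, and let $X'$ be the message after $R$ updates. They arise by applying (1), on the same $R$ generations, to two independent i.i.d. families of starting values. Hence $(X,X')$ is exchangeable.

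Fix $0<s\le1$ and put $F_R(z)=P(X\le z-s,\ X'>z+s)$. For this event to occur after $R+1$ updates, some child must offer at most $z-s$ in the first system, while all children offer more than $z+s$ in the second. By the Mecke formula and exchangeability,

$$F_{R+1}(z)\le e^{-H(z+s)}\int\lambda(z+w)F_R(w)\,dw.$$

So $\tilde F_R=F_R\,e^{H(\cdot+s)/2}$ satisfies $\tilde F_{R+1}\le\mathcal A_s\tilde F_R$. Also $\|\tilde F_0\|^2\le\int P(X\le z)P(X>z)\,dz<\infty$. Lemma 1 gives $\|F_R\|\le Ce^{-\gamma Rs}$.

If $X'-X>3s$, the event defining $F_R(z)$ occurs for all $z\in[X+s,X+2s]$. Integrating over $[-R,R+2]$ we find

$$P(|X-X'|>3s)\le2P(|X|>R)+Cs^{-1}R^{1/2}e^{-\gamma Rs}.\tag{7}$$

If $|y^R_o-y^*_o|>\eta$, then some child making one of the two best offers, in one of the two systems, has $|X-X'|>\eta$. The expected number of such children is at most $2E[\Lambda(m+X);\,|X-X'|>\eta]$, where $m$ is an independent copy of $m_2(o)$. The variable $\Lambda(m+X)$ has a finite second moment; for $\lambda(x)=e^x$ it equals $H(m)H(X)$. The Cauchy–Schwarz inequality and (7), with $s=\eta/3$ and $C_0$ large, complete the proof. $\square$

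In particular $y^R\to y^*$ almost surely, so $y^*$ is a measurable function of the costs and seeds.

## 2. A bound for all reductions of depth $r$

Fix a reduction $y$ of depth $r$. On $T$ define

$$\psi_i=y_i-y_i^*\ \text{ for rows},\qquad\psi_j=y_j^*-y_j\ \text{ for columns}.$$

Since $y$ and $y^*$ are both feasible, an edge from a row $i$ to a column $j$ satisfies

$$\psi_j\le\psi_i\ \text{ if }c_{ij}=y_i+y_j,\qquad\psi_j\ge\psi_i\ \text{ if }c_{ij}=y^*_i+y^*_j.\tag{8}$$

Say that an edge $ij$ of $M^*$ *straddles* $t$ if $\psi_i\le t<\psi_j$. Let $\Delta(t)$ be the probability that the $M^*$-edge at $o$ straddles $t$. By mass transport it does not depend on the type of $o$.

**Lemma 4.** *For every $t$ we have $\limsup_nEV/n\le1-\Delta(t)$. Moreover $\int\Delta(t)\,dt=2E(y_o^*-y_o)$.*

**Proof.** Let $S$ consist of the rows with $\psi>t$ and the columns with $\psi\le t$. By (8) it covers all zeros of the reduction $y$. Also by (8), it contains exactly one end of each edge of $M^*$, except that it misses the straddling edges. Hence $2P(o\in S)=1-\Delta(t)$.

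Given $\delta>0$, choose a set $S'$, defined by a function of a ball of finite radius and finite cutoff, such that $P(o\in S\triangle S')<\delta$. Zeros have cost at most $K$. By mass transport and the Cauchy–Schwarz inequality, the probability that $o$ lies on a zero not covered by $S'$ tends to 0 with $\delta$.

Apply the same function to the matrix, and add every row that still contains an uncovered zero. This gives a cover, whose size bounds $V$. The first assertion follows from Observation 1 on letting $\delta\to0$. The second follows by integrating the indicator of straddling over $t$. $\square$

It remains to show that straddling cannot be avoided. The reason is that distant parts of a long regular path must choose their values of $\psi$ almost independently.

**Lemma 5.** *There is an interval of length at least $1/(Cr)$ on which $\Delta(t)\ge1/(Cr^2)$.*

**Proof.** We may suppose that $r$ is even. Let $o=v_0$ be a column, so that $v_j$ is a row for odd $j$. Let $Q$ be the measure

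$$\kappa^{-1}h(z_1)h(z_k)\prod_{j=1}^{k-1}\lambda(z_j+z_{j+1})\prod_{j=1}^kI(A_j>z_j)\;dz\prod_{j=1}^kP(dT_j),\tag{9}$$

with independent seeds on the path edges understood. It is a probability measure. Under it $(z_j)$ is the stationary Markov chain with transition density (5) and marginal density $hf/\kappa$. Given the chain, the $T_j$ are independent and conditioned on $A_j>z_j$. The law of any block of consecutive indices again has the form (9). For $0<u\le1$, (3) gives

$$Q(A_j\le z_j+u)\le uE_Qh(z_j+1)\le Cu.\tag{10}$$

Join the trees by edges of costs $z_j+z_{j+1}$. For odd $j$ with $r<j\le k-r$ put $\Psi_j=y_{v_j}-z_j$. This is a function of the block $[j-r,j+r]$, and its distribution function $F$ does not depend on $j$.

We first show that $\Psi_j$ is not concentrated. Within the block replace $z_i$ by $z_i+(-1)^{i-j}u$. No cost changes, so $y_{v_j}$ stays the same and $\Psi_j$ decreases by $u$. Both end values increase, because $r$ is even. Hence the density (9) of the block does not decrease, provided $A_i>z_i+u$ throughout the block. By (10),

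$$F(t+u)-F(t)\le Cru.$$

Consequently $0.4\le F(t)\le0.6$ on an interval of length at least $1/(Cr)$. Fix $t$ in this interval.

The chain has a positive two-step transition density, so it is irreducible and aperiodic. There is thus an even $\nu$, depending only on $\lambda$, such that the law of $(z_1,z_{1+\nu})$ is within $0.01$ of the product law in total variation. Take

$$j_1=r+1,\qquad j_2=3r+\nu+1,\qquad k=4r+\nu+2.$$

The blocks around $j_1$ and $j_2$ are $\nu$ steps apart. By the Markov property,

$$Q(\Psi_{j_1}\le t<\Psi_{j_2})\ge0.24-0.01.$$

By (10) this probability remains at least $0.2$ if we also require $A_j>z_j+s$ for all $j$, where $0<s<1/(Ck)$.

As $k$ is even, $\xi_1=z_1+s$ and $\zeta_k=z_k+s$ in Lemma 2. On the event just described, (6) therefore dominates $2\kappa\,dQ\,ds$. It follows that the expected number of regular paths with $s>0$ and $\psi_{v_{j_1}}\le t<\psi_{v_{j_2}}$ is at least $1/(Ck)$.

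On such a path $v_jv_{j+1}\in M^*$ for odd $j$. By (8), $\psi$ does not increase along the other interior edges. So for some odd $j$ the edge $v_jv_{j+1}$ straddles $t$. A given edge of $M^*$ occupies position $j$ in at most one regular path, since regularity determines the continuation in both directions. Mass transport now gives $k\Delta(t)\ge1/(Ck)$. $\square$

Lemmas 4 and 5 show that

$$\limsup_{n\to\infty}EV/n\le1-\frac1{Cr^2},\qquad 2Ey_o\le2Ey^*_o-\frac1{Cr^3}.\tag{11}$$

Since $y\le K/2$, Observation 1 also gives $\limsup_nED\le2Ey_o$.

## 3. The yield of the three-phase procedure

Let $r$ be large. Take $R=\lfloor r/2\rfloor$, take $\eta$ as in Lemma 3, and put

$$H(B)=21\log r,\qquad L=\max(1,h(B+1)),\qquad\tau=12\eta,\qquad\mu=2\tau L.$$

Let $\ell$ be the largest power of 2 with $\ell\mu\le1/10$. Then $\ell\le Cr/\log r$, so the depth is at most $r$. Furthermore

$$\ell^{-2}\le CL^2r^{-2}(\log r)^2,\tag{12}$$

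where $L\le C\log r$ by (3), and $L=1$ if $d=1$. We first work on $T$ with $K=\infty$.

Call a path *near* if every interior vertex $v$ has $m_2(v)\le B$ and receives stationary offers of at most $m_2(v)+\tau$ from both its neighbours on the path. Let $N_k$ be the expected number of near paths from $o$ with $k$ interior vertices. Let $W$ be the number of near paths from $o$ that have at most $\ell$ edges and whose first edge costs at most $2B+1$.

**Lemma 6.** *We have $N_\ell\le C/\ell$ and $EW^2\le Cr^4$.*

**Proof.** Condition on the costs and upward messages in the first $k$ generations. This determines which paths from $o$ to generation $k$ are near. For a vertex $w$ of that generation it also determines the offer $\xi$ of its parent and the best offer $z$ of its children. The other offers to $w$ form a Poisson process with intensity $h$ on $(z,\infty)$, independently for different $w$.

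Put $u=\max(\xi,z)$. If the path to $w$ has a near extension, then

$$u-\tau\le m_2(w)\le u\le B+\tau,$$

and all the other offers are at least $m_2(w)$. An extension to a child other than the best one therefore uses an offer in $[u-\tau,u+\tau]$. The extension to the best child is regular at $w$ unless another offer lies in $[u-\tau,u]$.

When $u\le B+\tau$, the number $J$ of other offers in $[u-\tau,u+\tau]$ is Poisson with mean at most $\mu$. There are at most $1+J$ near extensions, and at most $2J$ of them are irregular at $w$.

A near path with $2k$ interior vertices is regular, or has an irregular vertex among its first $k$, or has one among its last $k$. By reversal the last two cases have the same expected count. With Lemma 2 we obtain, for $2k\le\ell$,

$$N_{2k}\le C/k+4k\mu(1+\mu)^kN_k\le C/k+\tfrac14N_k.$$

Moving the root to the interior vertex shows that $N_1\le E(2+J')^2\le C$, with $J'$ Poisson of mean $\mu$. Hence $kN_k$ stays bounded along the powers of 2 up to $\ell$.

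Let $Z_j$ count the paths in $W$ that have $j$ edges. Then $Z_1$ is Poisson with mean $\Lambda(2B+1)\le C(\log r)^2\le Cr$. The bound $1+J$ gives $EZ_{j+1}^2\le(1+4\mu)EZ_j^2$. Thus $EZ_j^2\le Cr^2$ for $j\le\ell$, and the second assertion follows. $\square$

**Lemma 7.** *The expected number of cut edges at $o$ is at most $C\ell^{-2}$.*

**Proof.** We have $P(m_2(o)>B)=(1+H(B))e^{-H(B)}$. Together with Lemma 3 this gives

$$P\big(m_2(o)>B\ \text{ or }\ |\hat y_o-y_o^*|>\eta\big)\le Cr^{-20}.\tag{13}$$

Edges of $G$ cost at most $2B+1$, so the degree of $o$ in $G$ is at most $Z_1$.

Call $v$ *good* if $m_2(v)\le B$ and if $|\hat y-y^*|\le\eta$ at $v$ and at all its neighbours in $G$. Otherwise call it bad. By (13), mass transport and the Cauchy–Schwarz inequality, $P(o\text{ is bad})\le Cr^{-9}$.

An edge $vw$ of $G$ at a good vertex $v$ has $c_{vw}-y_v^*-y_w^*<6\eta$. By (4), $a_{wv}\le m_2(v)+\tau$. So a path in $G$ whose interior vertices are good is near.

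Every cut edge, in one of its two orientations, starts a path of $\ell+1$ edges in $G$ on which it has the least rank. There are two cases.

- All interior vertices are good. Then the path is near. As the ranks are independent of the stationary messages and costs, the expected number of such paths from $o$ is at most $N_\ell/(\ell+1)$.
- Some interior vertex is bad. Stop the path at the first such vertex and reverse it. By mass transport, the expected number of these stopped paths is at most $E[W;\,o\text{ is bad}]\le Cr^2r^{-9/2}$.

Both quantities are at most $C\ell^{-2}$. $\square$

The number of unmatched lines and the loss in the lower bound can now be estimated together. Put $\varepsilon_v=(|\hat y_v-y_v^*|-\eta)^+$. The fourth moments of $\hat y_o$ and $y^*_o$ are bounded, so (13) gives $(E\varepsilon_o^2)^{1/2}\le Cr^{-5}$.

For a cut edge $vw$, the feasibility of $y^*$ gives

$$\hat y_v+\tfrac12(c_{vw}-\hat y_v-\hat y_w)-y^*_v\ \ge\ \tfrac12(\hat y_v-y^*_v)-\tfrac12(\hat y_w-y^*_w).$$

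Hence, for every vertex $v$,

$$b_v-y_v^*\ge\eta-2\eta\,I(v\text{ lies on a cut edge})-\varepsilon_v-\sum_{vw\in G}\varepsilon_w.\tag{14}$$

At $v=o$ the last two terms have total expectation at most $E[(1+Z_1)\varepsilon_o]\le Cr^{-4}$.

On an edge of $M$ we have $y_v+y_w=c_{vw}\ge y_v^*+y_w^*$. Therefore each component $\Gamma$ of $G'$, which is finite, satisfies

$$\sum_{v\in\Gamma}(y_v-y^*_v)\ge\sum_{v\in\Gamma\text{ unmatched}}(b_v-y_v^*).$$

On an edge of $M^*$ we have instead $y_v+y_w\le c_{vw}=y_v^*+y_w^*$. Apply mass transport to both inequalities, which is permitted because $(y_o-y^*_o)^+$ is integrable. With (14) and Lemma 7 we get

$$0\ge E(y_o-y_o^*)\ge\eta P(o\text{ is unmatched})-C\eta\ell^{-2}.$$

It follows that

$$P(o\text{ is unmatched})\le C\ell^{-2},\qquad E(y_o^*-y_o)\le C\eta\ell^{-2}.\tag{15}$$

The cutoff still has to be restored.

**Lemma 8.** *For fixed $r$, the output at $o$ with cutoff $K$ equals the output with $K=\infty$ with probability tending to one as $K\to\infty$.*

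**Proof.** Let $X^{t,K}$ and $X^t$ be an upward message after $t$ updates, with and without the cap. We claim that $P(X^{t,K}\ne X^t)\to0$, and that for each $x$ the variables $\Lambda(x+X^{t,K})$ are uniformly integrable for large $K$. This is clear for $t=0$.

Suppose it holds for $t$. The expected number of children whose two offers differ, one of them being at most $x<K/2$, is bounded by

$$E\big[\Lambda(x+X^{t,K})+\Lambda(x+X^t);\ X^{t,K}\ne X^t\big]\to0.$$

So the two smallest offers agree with probability tending to one. Uniform integrability for $t+1$ follows from

$$P(X^{t+1,K}>x)\le\exp\{-\Lambda(x)P(X^{t,K}>0)\}.$$

This proves the claim, and shows that the two values of $\hat y_o$ agree with probability tending to one. Phases II and III use $\hat y$ only in a finite ball formed by edges of cost at most $2B+1$, which does not depend on $K$. $\square$

If the costs are nonnegative, we finally replace $y_v$ by $\max(y_v,-B-1)$. This preserves feasibility and the zeros on $M$, and it makes $|y_v|\le B+1$. So in this case expectations of $y$ also pass through the limits $K\to\infty$ and $n\to\infty$.

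Now choose $K$ large and apply Observation 1. Collecting (11), (12) and (15), and enlarging $C$ to cover small $r$, we arrive at the following result.

**Theorem.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $\lambda$, such that for every $r\ge2$:*

*(a) Every reduction of depth $r$, whatever its cutoff, satisfies*

$$\limsup_{n\to\infty}\frac1nEV\le1-\frac1{Cr^2}.$$

*(b) Some reduction of depth $r$ satisfies*

$$\liminf_{n\to\infty}\frac1nEV\ge1-\frac{C(\log r)^4}{r^2}.$$

*If $d=1$, the exponent 4 can be replaced by 2.*

*(c) If the costs are uniform on $[0,1]$ or exponential with mean one, every reduction of depth $r$ satisfies the first of the following inequalities, and the reduction in (b) satisfies the second:*

$$\limsup_{n\to\infty}ED\le\frac{\pi^2}6-\frac1{Cr^3},\qquad\liminf_{n\to\infty}ED\ge\frac{\pi^2}6-\frac{C(\log r)^3}{r^3}.$$

We do not know whether the logarithmic factors can be removed.

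For comparison, consider the bidding step of Bertsekas [4], which underlies the augmenting row reduction of Jonker and Volgenant [6]. We take it in parallel form, starting from column prices $p_j=0$. In each round every unassigned row $i$ finds the column $j$ minimizing $c_{ij}+p_j$, and the second smallest value $u_i$. It bids $u_i-c_{ij}$ for $j$. A column that receives bids releases its former row and goes to the highest bidder, at the price bid.

**Proposition.** *Let $d=1$, let the normalized costs be nonnegative, and let $\delta_k$ be the limiting expected fraction of unassigned rows after $k$ rounds of bidding. Then $\sum_k\delta_k=\infty$. In particular, $\delta_k$ is not $O(k^{-\theta})$ for any $\theta>1$.*

**Proof.** A bid involves only entries up to $u_i$, and it is received by exactly one column. By induction on $k$, the state of a line after $k$ rounds therefore agrees with a function of a finite ball in some $G_K$, outside an event of arbitrarily small probability. This holds on $T$ and, for large $n$, in the matrix. So $\delta_k$ is the probability that $o$ is unassigned after $k$ rounds on $T$, for either type of $o$.

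Suppose the sum is finite. Then the total number $N$ of bids made by a row has finite mean. By mass transport all final prices are finite.

Let $o$ be a row, and let $U$ be the largest value $u_o$ it computes. Let $p'_j$ be the final price of its child $j$ when the process runs in the subtree of $j$ alone. This is also the true final price if $o$ never bids for $j$. Hence $U\le\sigma_{N+2}$, where $\sigma_m$ is the $m$th smallest of the numbers $c_{oj}+p'_j$. By the displacement theorem [7] these numbers form a Poisson process, whose intensity eventually exceeds $1/2$. Thus $E\sup_m(\sigma_m-4m)<\infty$, and so $EU<\infty$.

Now let $o$ be a column, and let $U_i$ be the corresponding value for its child $i$, computed in the subtree of $i$. With probability $e^{-EU}$ we have $c_{io}>U_i$ for all $i$. In that event $o$ never receives a bid. Hence $\delta_k\ge e^{-EU}>0$ for all $k$, a contradiction. $\square$
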